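# The Price of Learning Optimal Multi-item Auctions without Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max-min learning model of Cai and Daskalakis, item values are independent and the seller knows each marginal to within $\epsilon$ in Kolmogorov distance. They obtain a constant fraction of the optimal revenue, up to an additive error linear in $\epsilon$. We ask what error is unavoidable if the seller competes with the *full* optimal revenue. For one item it is known to be linear in $\epsilon$. For several items, existing continuity theorems give $O(\sqrt\epsilon)$.

We show that the answer is $\Theta(\epsilon^{2/3})$. For a constrained additive bidder, a uniform discount on the menu that is optimal for the approximate distribution loses $O(\epsilon^{2/3})$, simultaneously for all candidate true distributions. No mechanism achieves a better rate, already for a unit-demand bidder with three items or an additive bidder with four, and even if only one marginal is uncertain. For any number of bidders, we show that the optimal Bayesian revenue is Hölder continuous in the marginals with exponent $2/3$, and with no larger exponent.

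## 1 Introduction

Revenue-optimal auctions are designed for a known distribution of values. In practice this distribution is an estimate, so a seller needs to know how estimation error translates into lost revenue. If the estimate is built from samples and items are independent, polynomially many samples suffice to learn a nearly optimal auction [8, 9]. If it comes from market research or econometric analysis, she may have only a bound on its error. Bergemann and Schlag [3] studied this situation for one item and one buyer.

Cai and Daskalakis [5] introduced a multi-item version, which they call *max-min learning*. Each of $n$ bidders has independent values in $[0,H]$ for $m$ items, and the seller knows the cdf of every value to within $\epsilon$. For constrained additive bidders, they find a single mechanism that earns
$$\Omega(\mathrm{OPT}(D))-O(\epsilon nm^2H)$$
under every distribution $D$ consistent with this information. The error is linear in $\epsilon$ for a geometric reason. In their mechanisms, a bidder's purchase changes at most once as one of her values increases, so the relevant events are *single-intersecting*.

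In the *single-item setting* the constant factor is unnecessary: Brustle, Cai and Daskalakis [4] obtain $\mathrm{OPT}(D)-O(\epsilon nH)$. In the *multi-item setting*, optimal mechanisms sell lotteries, and their revenue is not monotone in the values [11]. Here the known tool is to discount all prices slightly, an idea attributed to Nisan [1]; see also [13]. Hart and Nisan [10] use it to prove, for one additive bidder, that $|\sqrt{\mathrm{OPT}(D)}-\sqrt{\mathrm{OPT}(\hat D)}|$ is at most the square root of the $\ell_1$-Wasserstein distance between $D$ and $\hat D$. In our model that distance is at most $m\epsilon H$, so the loss is of order $\sqrt\epsilon$. The multi-bidder arguments of [4, 7, 15] also lose at least a square root.

This leaves a basic question about the model. *Can the constant factor be removed while keeping the error linear in $\epsilon$? If not, what is the right rate?*

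**Our results.** The right rate is $\epsilon^{2/3}$. Let $r\le m$ be the largest number of items a bidder can use.

- For one constrained additive bidder, a single menu is within $O((rm\epsilon)^{2/3}H)$ of optimal for all candidate distributions.
- For $n$ constrained additive bidders, the optimal revenues under the true and approximate distributions differ by at most $2mr^{1/3}(n\epsilon)^{2/3}H$.
- The exponent is optimal in both statements, for one unit-demand bidder and three items, and for one additive bidder and four items. In particular, optimal revenue is not Lipschitz in the Kolmogorov distance, even under item-independence.

**Roadmap and Technical Ideas.** Section 4 provides a substitute for single-intersecting events. The payment in a lottery menu can oscillate arbitrarily often along an axis-parallel line. However, its average over all discounts between $0$ and $\eta$ is a bounded function of the form $(g-h)/\eta$, where $g$ and $h$ are utility functions. We show that such a function has variation $O(\eta^{-1/2})$ on every line, rather than the obvious $O(\eta^{-1})$. The discount costs $\eta$ and the estimation error costs $\epsilon/\sqrt\eta$, and these balance at $\epsilon^{2/3}$. Section 5 carries this out, using surrogate matchings [2, 7, 12, 15] to handle several bidders.

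Section 6 contains the lower bound. The value of one item lies on a grid of about $K$ points, and the seller is indifferent among random prices on this grid. At some grid points there is a rare type who buys a more expensive item only if it is discounted by $\delta\approx K^{-2}$. Lotteries give the utility function just enough curvature to confine this discount to chosen grid points. Knowing whether the rare types occupy the even or the odd points is therefore worth about $K^{-2}$, although the two cases are only about $K^{-3}$ apart in Kolmogorov distance.

Section 7 transfers the construction to an additive bidder. A fourth item makes the incentive constraints of high types play the role of the unit-demand constraint.

## 2 Preliminaries

There are $n$ bidders and $m$ items. Bidder $i$ has type $t_i\in[0,H]^m$, and all values $t_{ij}\sim D_{ij}$ are independent. We write $D_i=\times_jD_{ij}$ and $D=\times_iD_i$.

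Valuations are **constrained additive**:
$$v_i(t_i,S)=\max_{R\subseteq S,\ R\in\mathcal I_i}\ \sum_{j\in R}t_{ij},$$
where $\mathcal I_i$ is a known downward-closed family of sets of size at most $r$. Unit-demand bidders have $r=1$, and additive bidders have $r=m$. For a lottery $\pi$ over bundles, $v_i(t_i,\pi)$ is the expected value.

$\mathrm{OPT}(D)$ is the supremum revenue of Bayesian incentive compatible (BIC), individually rational mechanisms with nonnegative payments. Interim individual rationality suffices, since it can be made ex post by charging in proportion to realized value.

For one bidder, a mechanism is a **menu** $M$: a compact set of entries $(\pi,p)$ with $p\ge0$, including the empty bundle at price $0$. The bidder picks an entry of maximum utility, breaking ties toward higher prices. The expected payment is $\mathrm{Rev}(M,D)$. We write $M_\eta$ for $M$ with all prices multiplied by $1-\eta$.

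**Definition 1.** Product distributions $D$ and $\hat D$ with marginals on $[0,H]$ are **$\epsilon$-close** if the cdfs of $D_{ij}$ and $\hat D_{ij}$ differ by at most $\epsilon$ everywhere, for all $i,j$.

**Definition 2.** For one bidder, the **regret** of max-min learning is
$$\mathrm{Regret}(\epsilon)=\sup_{\hat D}\ \inf_M\ \sup_{D\ \epsilon\text{-close to }\hat D}\big(\mathrm{OPT}(D)-\mathrm{Rev}(M,D)\big).$$

## 3 Summary of Our Results

Table 1 shows the dependence on $\epsilon$ for fixed $n$, $m$ and $H$.

| Valuations | # bidders | Quantity | Previous bound | This paper |
|---|---|---|---|---|
| single item | $n$ | regret and change in OPT | $O(\epsilon)$ [4] | |
| unit-demand, $m\ge3$ | 1 | regret | $O(\epsilon^{1/2})$, via [10] | $\Theta(\epsilon^{2/3})$ |
| additive, $m\ge4$ | 1 | regret | $O(\epsilon^{1/2})$, via [10] | $\Theta(\epsilon^{2/3})$ |
| constrained additive, $m\ge3$ | $n$ | change in OPT | $O(\epsilon^{1/2})$, via [4, 15] | $\Theta(\epsilon^{2/3})$ |

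*Table 1: Worst-case effect of Kolmogorov error $\epsilon$.*

We do not determine the optimal dependence on $n$ and $m$, or the exponent for two items or for three additive items. For $n\ge2$ our result concerns the value of the optimum: the exactly BIC mechanism we construct depends on the true distribution.

## 4 Differences of Utility Functions under Product Measures

**Definition 3.** A function $g:[0,H]^m\to\mathbb R$ is **utility-like** if its restriction to every axis-parallel line is convex, nondecreasing and $1$-Lipschitz.

The functions $t\mapsto v_i(t,\pi)-p$ are utility-like, and so are their pointwise maxima. The next lemma combines a one-dimensional interpolation inequality, of Gagliardo–Nirenberg type, with the hybrid argument of [5].

**Lemma 1.** *Let $g,h$ be utility-like, let $\eta>0$, and suppose $\psi=(g-h)/\eta$ takes values in $[0,V]$. If the product distributions $P,\hat P$ on $[0,H]^m$ are $\epsilon$-close, then*
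$$\big|\mathbb E_P[\psi]-\mathbb E_{\hat P}[\psi]\big|\le m\epsilon\sqrt{HV/\eta}.$$

*Proof.* Restrict all functions to one axis-parallel line. For $y\in(0,1)$, let $s_g(y)=\inf\{s:g'(s)>y\}$, or $H$ if this set is empty. Since $g'$ is nondecreasing with values in $[0,1]$, we have $g'(s)=\int_0^1\mathbf 1[s>s_g(y)]\,dy$ for almost all $s$. Hence
$$\int_0^H\psi'g'=\int_0^1\big(\psi(H)-\psi(s_g(y))\big)\,dy.$$
Subtracting the same identity for $h$ gives
$$\eta\int_0^H(\psi')^2=\int_0^1\big(\psi(s_h(y))-\psi(s_g(y))\big)\,dy\le V.$$
By Cauchy–Schwarz, $\int_0^H|\psi'|\le\sqrt{HV/\eta}$.

If $F,\hat F$ are the two cdfs of the free coordinate, the expectations on this line differ by $|\int_0^H\psi'(\hat F-F)|\le\epsilon\sqrt{HV/\eta}$. Now replace the $m$ marginals one at a time, averaging over the other coordinates at each step. ∎

## 5 Constrained Additive Bidders: Upper Bounds

### 5.1 One Bidder: Max-min Learning

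**Theorem 1.** *Let $n=1$, and let $D,\hat D$ be $\epsilon$-close. For every menu $M$ and $\eta\in(0,1)$,*
$$\mathrm{Rev}(M_\eta,D)\ge(1-\eta)\,\mathrm{Rev}(M,\hat D)-m\epsilon H\sqrt{r/\eta}.$$
*Consequently, $\mathrm{Regret}(\epsilon)\le4(rm\epsilon)^{2/3}H$.*

*Proof.* Let $u$ and $u_\eta$ be the bidder's utility functions in $M$ and $M_\eta$, and let $\psi=(u_\eta-u)/\eta$. Let $p(t)$ and $p_\eta(t)$ be the undiscounted prices of the entries that type $t$ chooses in the two menus. Evaluating each choice in the other menu gives
$$p(t)\le\psi(t)\le p_\eta(t).$$
Individual rationality gives $p_\eta(t)\le rH/(1-\eta)$. Therefore, by Lemma 1,
$$\mathrm{Rev}(M_\eta,D)\ge(1-\eta)\mathbb E_D[\psi]\ge(1-\eta)\mathbb E_{\hat D}[\psi]-m\epsilon H\sqrt{r/\eta}.$$
Since $\psi\ge p$, the first claim follows.

Set $\eta=(m\epsilon)^{2/3}r^{-1/3}$. Revenue never exceeds $rH$, so the second claim is trivial if $\eta\ge1$. Otherwise the first claim gives
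$$\mathrm{Rev}(M_\eta,D)\ge\mathrm{Rev}(M,\hat D)-2(rm\epsilon)^{2/3}H.$$
Exchanging the two distributions shows that $\mathrm{OPT}(\hat D)\ge\mathrm{OPT}(D)-2(rm\epsilon)^{2/3}H$. Finally, take $M$ arbitrarily close to optimal for $\hat D$. The menu $M_\eta$ does not depend on $D$. ∎

### 5.2 Many Bidders: Continuity of the Optimal Revenue

We use the surrogate construction of [2, 12], with the discount of [7, 15]. The new step is to bound the revenue of unmatched surrogates by Lemma 1.

**Theorem 2.** *For $n$ constrained additive bidders, $\epsilon$-close $D,\hat D$, and $\eta\in(0,1)$,*
$$\mathrm{OPT}(D)\ge(1-\eta)\,\mathrm{OPT}(\hat D)-nm\epsilon H\sqrt{r/\eta}.$$
*Consequently, $|\mathrm{OPT}(D)-\mathrm{OPT}(\hat D)|\le2mr^{1/3}(n\epsilon)^{2/3}H$.*

*Proof.* For types in $[0,H]^m$, OPT is continuous with respect to the Prokhorov distance between the bidders' type distributions [4, Theorem 11]. Rounding all values down to a fine grid preserves $\epsilon$-closeness. We may therefore assume finite supports.

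Take a BIC, individually rational mechanism $\hat M$ for $\hat D$. Fix a bidder $i$, and let $f,\hat f$ be the mass functions of $D_i,\hat D_i$. For $s$ in the support of $\hat D_i$, let $\pi_s$ and $p_s\in[0,rH]$ be the interim lottery and payment. Choose $\mu\ge0$ to maximize
$$\sum_{t,s}\mu(t,s)\big(v_i(t,\pi_s)-(1-\eta)p_s\big)$$
subject to $\sum_s\mu(t,s)\le f(t)$ and $\mu_s:=\sum_t\mu(t,s)\le\hat f(s)$.

Let $\lambda_s\ge0$ be optimal dual variables for the second family of constraints. Those for the first family are the values of
$$w(t)=\max\Big\{0,\ \max_s\big(v_i(t,\pi_s)-(1-\eta)p_s-\lambda_s\big)\Big\}.$$
By complementary slackness:

- if $\mu(t,s)>0$, then $s$ attains $w(t)$;
- if $t$ is not fully matched, then $w(t)=0$;
- if $\mu_s<\hat f(s)$, then $\lambda_s=0$.

*The mechanism.* Do the following independently for each bidder. On report $t$, with probability $\mu(t,s)/f(t)$, submit $s$ to $\hat M$, give her the resulting bundle, and charge $(1-\eta)p_s+\lambda_s$. With the remaining probability, give and charge her nothing, and submit a type $s$ drawn in proportion to $\hat f(s)-\mu_s$.

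Under truthful reporting, the submitted profile has distribution $\hat D$. A truthful type $t$ therefore gets utility $w(t)\ge0$. Any misreport gives her a mixture of terms from the maximum defining $w(t)$. So the mechanism is BIC and individually rational for $D$.

*The revenue.* Bidder $i$ pays at least $(1-\eta)\sum_s\mu_sp_s$ in expectation. On $[0,H]^m$, define
$$u(t)=\max\Big\{0,\ \max_s\big(v_i(t,\pi_s)-p_s\big)\Big\},\qquad \psi=\frac{\max\{w,u\}-u}{\eta},$$
and let $\rho_s=(p_s-\lambda_s/\eta)^+$.

If $s$ attains $w(t)$, then $\psi(t)\le\rho_s$. If $w(t)=0$, then $\psi(t)=0$. Thus $0\le\psi\le rH$ and $\mathbb E_{D_i}[\psi]\le\sum_s\mu_s\rho_s$. On the other hand, $u(s)=v_i(s,\pi_s)-p_s$ because $\hat M$ is BIC and individually rational, so $\psi(s)\ge\rho_s$. Since $\rho_s=p_s$ whenever $\mu_s<\hat f(s)$, Lemma 1 gives
$$\sum_s(\hat f(s)-\mu_s)p_s=\sum_s(\hat f(s)-\mu_s)\rho_s\le\mathbb E_{\hat D_i}[\psi]-\mathbb E_{D_i}[\psi]\le m\epsilon H\sqrt{r/\eta}.$$
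Summing over bidders proves the first claim.

For the second, use symmetry and $\mathrm{OPT}\le mH$, with $\eta=r^{1/3}(n\epsilon)^{2/3}$. The claim is trivial if this $\eta$ is at least $1$. ∎

## 6 Unit-demand Valuations: A Matching Lower Bound

**Theorem 3.** *Consider one unit-demand bidder and three items. For every $\epsilon\in(0,1)$ there are product distributions $D',D''$, differing only in the first marginal and both $\epsilon$-close to $\hat D=\frac12(D'+D'')$, such that*
$$\min\{\mathrm{OPT}(D'),\mathrm{OPT}(D'')\}\ge\mathrm{OPT}(\hat D)+\Omega(\epsilon^{2/3}H).$$
*Consequently, $\mathrm{Regret}(\epsilon)=\Omega(\epsilon^{2/3}H)$.*

Further items or bidders can be added with value zero, so the exponents in Theorems 1 and 2 are both optimal. We work in a slightly more general model, which we will need for additive bidders.

**Definition 4.** For $\kappa\ge0$, a **$\kappa$-menu** is a compact set of entries $(x,p)\in\mathbb R^3_{\ge0}\times\mathbb R_{\ge0}$, including $(0,0)$, such that
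$$|x|:=x_1+x_2+x_3\le1+\kappa p.$$
Type $t$ has utility $t\cdot x-p$ for an entry. The **$j$-th defect** of the entry is $e_j=1+\kappa p-x_j\ge0$.

A unit-demand bidder may be given only her favorite item of the realized bundle. This preserves her value and does not increase any other type's value. So the optimal unit-demand revenue is the optimal revenue of a $0$-menu. The reader may set $\kappa=0$ on a first reading.

**The distributions.** Let $\xi>0$ be a sufficiently small absolute constant, let $0\le\kappa\le\xi$, and let $K\ge3$ be odd. Set
$$B=20000,\qquad \bar B=B+9,\qquad \delta=\xi/K^2,$$
$$b=B,\qquad a=B+2,\qquad a'=a-\delta,$$
$$y_k=2+k/K,\qquad z_k=B+1+y_k\qquad(0\le k\le K).$$
Write $c(z)=1-\kappa z$, $z^\uparrow=z+5c(z)$ and $\kappa'=\kappa/c(B+1)$.

For nonempty $J\subseteq[K-1]$, the product distribution $D_J$ on $[0,\bar B]^3$ has the following marginals.

| Item | Value | Probability |
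|---|---|---|
| 1 | $0$ | $1/2+\kappa'$ |
| 1 | $z_k$, for $0\le k<K$ | $1/y_k-1/y_{k+1}$ |
| 1 | $z_K$ | $1/3-\kappa'-9\delta$ |
| 1 | $z_k^\uparrow$, for $k\in J$ | $\delta/\lvert J\rvert$ |
| 1 | $z_K^\uparrow$ | $8\delta$ |
| 2 | $0,\ \ a,\ \ (a')^\uparrow$ | $c(b)/4,\ \ c(a)/4,\ $ the rest |
| 3 | $b,\ \ b^\uparrow$ | $1/100,\ \ 99/100$ |

Let $\hat D=D_{[K-1]}$. The following two lemmas are proved in Appendix A. They refer to the same number $\Gamma=\Gamma(\xi,\kappa,K)$, defined there.

**Lemma 2.** *For every $\kappa$-menu and every tie-breaking rule, the revenue under $\hat D$ is at most*
$$\Gamma-\frac{E_1+E_2+E_3}{800}.$$
*Here $E_1$, $E_2$, $E_3$ are the defects $e_1$, $e_2$, $e_3$ of the entries chosen by $(z_K,0,b)$, $(0,(a')^\uparrow,b^\uparrow)$ and $(0,0,b)$, respectively.*

**Lemma 3.** *If $J$ is the set of even elements or the set of odd elements of $[K-1]$, there is a $\kappa$-menu $M_J$, with all prices at most $2\bar B$, whose revenue under $D_J$ is at least $\Gamma+\delta/20000$.*

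*Proof of Theorem 3.* Take $\kappa=0$, and let $K$ be the least odd integer that is at least $\max\{3,\epsilon^{-1/3}\}$. Let $D',D''$ be the two distributions in Lemma 3. Their average is $\hat D$.

The first marginal of each differs from that of $\hat D$ by masses $\pm\delta/(K-1)$ of alternating sign. So the Kolmogorov distance is $\delta/(K-1)\le\epsilon$. By Lemmas 2 and 3, both optimal revenues exceed $\mathrm{OPT}(\hat D)$ by at least $\delta/20000=\Omega(\epsilon^{2/3})$. Rescale all values by $H/\bar B$.

For the regret bound, every menu satisfies
$$\mathrm{Rev}(M,D')+\mathrm{Rev}(M,D'')=2\,\mathrm{Rev}(M,\hat D)\le2\,\mathrm{OPT}(\hat D).$$
It therefore earns at most $\mathrm{OPT}(\hat D)$ under one of $D',D''$. ∎

## 7 Additive Valuations: A Matching Lower Bound

The constraint $|x|\le1+\kappa p$ says that an additive bidder who values all three items at $1/\kappa$ gets utility at most $1/\kappa$. We add a fourth item that lets the seller leave exactly this much utility to high types at no cost.

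**Theorem 4.** *Theorem 3 also holds for one additive bidder and four items.*

*Proof.* Let $q=10^{-4}/\bar B$, $\kappa=\min\{\xi,q^3/(3\bar B)\}$ and $L=1/\kappa$. These are absolute constants.

Obtain $D_J^+$ from $D_J$ as follows. Replace each of the three values by $L$, independently with probability $q$. Add an independent fourth item with value uniform on $\{L/2,L\}$. Let $T\subseteq[3]$ be the set of replaced coordinates, and let $A=3qL+L/2$.

For even or odd $J$, we will show that
$$\mathrm{OPT}(D_J^+)\ge A+\frac{(1-q)^3}{4}\Big(\Gamma+\frac{\delta}{20000}\Big),\qquad \mathrm{OPT}(D^+_{[K-1]})\le A+\frac{(1-q)^3}{4}\,\Gamma.$$
The proof then concludes as in Theorem 3, rescaling by $H/L$.

*The first inequality.* Offer the empty entry and two other kinds of entries:

- for every nonempty $S\subseteq[3]$, the bundle $S\cup\{4\}$ at price $L|S|+L/2$;
- for every $(x,p)\in M_J$, item $4$ together with each item $j\le3$ with probability $x_j/2\le1$, at price $L+p/2$.

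If $T\ne\emptyset$, the bundle $T\cup\{4\}$ gives utility $t_4-L/2\ge0$. No entry gives more, because $L|x|-p\le L$. Such a type pays at least $L|T|+L/2$.

If $T=\emptyset$ and $t_4=L$, entries of the first kind give negative utility, and those of the second give half the utility of the corresponding entry of $M_J$. Such a type pays $L$ plus half her payment in $M_J$. Averaging and applying Lemma 3 gives the inequality.

*The second inequality.* Fix any menu. Write its entries as $(x,x_4,p)$ with $x\in[0,1]^3$, and let $u$ be its utility function on $\mathbb R^4_{\ge0}$. Define
$$h_S=u(L\mathbf 1_S,L),\qquad h=h_{[3]},\qquad \beta=u(L,L,L,L/2),\qquad \Lambda=\max_{j\le3}\,(h-h_{\{j\}}).$$
Then $\beta,\Lambda\ge0$ and $h\le\beta+L/2$. Let $\tau=\bar B/(L-\bar B)\le2\kappa\bar B$.

Suppose type $(t,t_4)$ chooses $(x,x_4,p)$, and write $x(T)=\sum_{j\in T}x_j$. Type $(L,L,L,t_4)$ could choose the same entry, so
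$$\sum_{j\in[3]\setminus T}t_jx_j\le\tau\big(u(L,L,L,t_4)-u(t,t_4)\big).\tag{1}$$
We bound $p$ in three cases.

*Case 1: $t_4=L/2$.* Individual rationality and (1) give $p\le Lx(T)+Lx_4/2+\tau\beta$. Also $h_T\ge Lx(T)+Lx_4-p\ge Lx_4/2-\tau\beta$. Hence
$$p\le L|T|+h_T+2\tau\beta.$$
If $T=[3]$, the utility is exactly $\beta$, and the same steps give $p\le3L+h-2\beta$.

*Case 2: $t_4=L$ and $T\ne\emptyset$.* The utility is at least $h_T\ge h-\Lambda$. By (1),
$$p\le L|T|+L-h_T+\tau\Lambda.$$

*Case 3: $t_4=L$ and $T=\emptyset$.* For every entry define $p'=p-Lx_4+h_\emptyset\ge0$. Then
$$p\le L-h_\emptyset+p'.$$
Let $s=\kappa(h-h_\emptyset)\le1/2+\kappa\beta$. Every entry satisfies $L|x|-p'\le Ls$. Our type chooses an entry maximizing $t\cdot x-p'$, and this maximum is nonnegative.

If $s>0$, the pairs $(x/s,p'/s)$ together with $(0,0)$ therefore form a $\kappa$-menu in which these choices are optimal. Since $Lx_j-p'\le h_{\{j\}}-h_\emptyset$, every chosen entry has $e_j\ge\kappa(h-h_{\{j\}})/s$. Lemma 2 gives
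$$\mathbb E[p'\mid T=\emptyset,\ t_4=L]\le s\Gamma-\kappa\Lambda/800.$$
This also holds if $s=0$. In that case $\Lambda=0$, and $L|x|\le p'\le\bar B|x|$ forces $p'=0$.

Now average over the three cases. The terms $h_T$ cancel, and $0\le\Gamma\le2\bar B$ by Lemmas 2 and 3. So the revenue is at most
$$A+\frac{(1-q)^3}4\,\Gamma+\beta\big(3\kappa\bar B-q^3\big)+\kappa\Lambda\Big(3q\bar B-\frac{(1-q)^3}{1600}\Big).$$
The last two terms are nonpositive by the choice of $q$ and $\kappa$. ∎

# Appendix

## A Missing Details from Section 6

Throughout, $O(\cdot)$ hides absolute constants, including $B$. Since $\xi$ is small, $0.99\le c(z)\le1$ on $[0,\bar B]$, and $b^\uparrow>z_K$.

For an entry $(x,p)$, let $U(t)=t\cdot x-p$ and $\alpha=1+\kappa p-|x|\ge0$. Thus $e_j=\alpha+\sum_{i\ne j}x_i$. For all $\nu\in\mathbb R$ and $t\in\mathbb R^3$, with $\uparrow$ applied coordinatewise, expanding the definitions gives
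$$c(\nu)p=\nu-U(t)-\nu\alpha-\sum_j(\nu-t_j)x_j,\tag{2}$$
$$\sum_jc(t_j)x_j=1-\alpha-\kappa U(t),\tag{3}$$
$$U(t^\uparrow)=c(5)U(t)+5(1-\alpha).\tag{4}$$
Also $z^\uparrow=c(5)z+5$ and $c(z^\uparrow)=c(5)c(z)$.

A **line** is a value $\ell$ of the pair $(t_2,t_3)$. The **main lines** are $\ell_-=(0,b)$ and $\ell_+=(a,b)$. The other four are **side lines**, and one of them is $\ell_*=((a')^\uparrow,b^\uparrow)$.

On a line, let $\nu=\max\{t_2,t_3\}$. The revenue equals $\sum_\ell w_\ell R_\ell$, where
$$w_\ell=\Pr[\ell]/c(\nu),\qquad R_\ell=\mathbb E[c(\nu)p\mid\ell].$$
Each main line has weight $1/400$. The side lines have total weight at most $2$. The weight of $\ell_*$ is at least $0.4$, and that of $((a')^\uparrow,b)$ is at most $0.01$.

### A.1 Proof of Lemma 2

We add up weighted incentive constraints; in the language of [6], this is a dual flow. Let $u$ be the utility function of the menu. Let $\alpha_k$ be the value of $\alpha$ for the entry chosen by $(z_k,\ell_-)$, and let $\zeta_k$ be the defect $e_2$ of the entry chosen by $(z_k^\uparrow,\ell_*)$. Put
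$$d_k=u(z_k,\ell_+)-u(z_k,\ell_-)\ge0.$$

**Step 1: main lines.** Fix $\sigma=\pm1$. On $\ell_\sigma$ we have $\nu=B+1+\sigma$, so $z_k-\nu=y_k-\sigma>0$. Write $u_\circ=u(0,\ell_\sigma)$ and $u_k=u(z_k,\ell_\sigma)$. We apply (2) to each type.

- If $t_1=0$, then $c(\nu)p\le\nu-u_\circ$. On $\ell_-$ we may subtract a further $BE_3$.
- If $t_1=z_k$ with $k<K$, the next type can copy this entry, so $x_1\le K(u_{k+1}-u_k)$. Hence
$$c(\nu)p\le\nu+(y_k-\sigma)K(u_{k+1}-u_k)-u_k-B\alpha.$$
- If $t_1=z_K$, then (3) gives $x_1\le(1-\kappa u_K)/c(z_K)-e_1$. Hence
$$c(\nu)p\le\nu+(3-\sigma)\frac{1-\kappa u_K}{c(z_K)}-u_K-2e_1.$$
- If $t_1>z_K$, let $\tilde p$ and $\tilde e_1$ be the price and first defect of the entry chosen by $(z_K,\ell_\sigma)$. Use (2) with $t_1$ in place of $\nu$, and then the option of copying that entry:
$$c(t_1)p\le t_1-u(t)\le c(t_1)\tilde p+t_1\tilde e_1.$$
Thus $p\le\tilde p+2\bar B\tilde e_1$.

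The last case has probability $9\delta$. The last two together have probability
$$\frac13-\kappa'=\frac{c(z_K)}{3c(B+1)}\ge0.3.$$
So the total coefficient of $\tilde e_1$ in $R_\sigma$ is at most $-0.6+18\bar B\delta\le-1/2$.

Let $\omega_k=1/(y_ky_{k+1})$ for $k<K$, so that $\Pr[t_1=z_k]=\omega_k/K\ge1/(9K)$. Let $\omega_K=\kappa'/3$, and let $\lambda_k=\omega_{k-1}-\omega_k$ for $1\le k\le K$. Then $\lambda_K>0$, and for $1\le k<K$,
$$\lambda_k=\frac{2}{Ky_{k-1}y_ky_{k+1}}\in\Big[\frac2{27K},\frac1{4K}\Big].$$
We use the identities
$$\sum_{k<K}\Big(\omega_ky_k(u_{k+1}-u_k)-\frac{\omega_k}Ku_k\Big)=\sum_{k<K}\Big(\frac{u_{k+1}}{y_{k+1}}-\frac{u_k}{y_k}\Big)=\frac{u_K}3-\frac{u_0}2,$$
$$\sum_{k<K}\omega_k(u_{k+1}-u_k)-\omega_Ku_K=-\omega_0u_0+\sum_{k=1}^K\lambda_ku_k.$$
Apart from the terms involving $\alpha$ and the defects, the four bounds therefore average to exactly
$$C_\sigma-\Big(\frac12+\kappa'\Big)u_\circ-\Big(\frac12-\sigma\omega_0\Big)u_0-\sigma\sum_{k=1}^K\lambda_ku_k,\qquad C_\sigma=\nu+\frac{3-\sigma}{3c(B+1)}.\tag{5}$$
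Let $\theta=1+\kappa'-\omega_0\in(0,1)$. Add the two lines, using $u_0\ge u_\circ\ge0$ and $\omega_0<1/4$:
$$R_++R_-\le C_++C_--\theta\,u(0,\ell_+)-\sum_{k=1}^K\lambda_kd_k-\frac{E_1}2-\frac{BE_3}2-\frac B{9K}\sum_{k<K}\alpha_k.\tag{6}$$

**Step 2: side lines.** Here $\nu\ge b^\uparrow>z_K$. Write $u_\circ=u(0,\ell)$. We again apply (2), noting that $t_2-t_3\ge1$ on $\ell_*$.

- If $t_1\le z_K$, then $c(\nu)p\le\nu-u_\circ$. For the type $(0,\ell_*)$ we may subtract a further $E_2$.
- If $t_1=z_k^\uparrow$ with $1\le k<K$, then $t_1-\nu\le4$, so $c(\nu)p\le\nu-u_\circ+5x_1$. On $\ell_*$ we may subtract a further $\zeta_k$.
- If $t_1=z_K^\uparrow$, then $c(z_K^\uparrow)p\le z_K^\uparrow-u(z_K^\uparrow,\ell)$. The constraints between consecutive types give
$$u(z_K^\uparrow,\ell)\ge u_\circ+\frac{c(5)}K\sum_{k=1}^{K-1}x_1(z_k^\uparrow,\ell).$$

We have $1\le c(\nu)/c(z_K^\uparrow)\le2$ and $8c(5)/K\ge5/(K-1)$. So each $x_1(z_k^\uparrow,\ell)$ has a nonpositive total coefficient, and
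$$R_\ell\le C_\ell+2(5-u_\circ)^+,\qquad C_\ell=(1-8\delta)(\nu-5)+8\delta\,c(\nu)\frac{z_K}{c(z_K)}.\tag{7}$$
On $\ell_*$ we may subtract a further $\frac12E_2+\frac{\delta}{K-1}\sum_{k=1}^{K-1}\zeta_k$.

**Step 3: constraints between lines.** We claim:

1. $u(0,\ell)\ge5-5E_3$ on the three lines with $t_3=b^\uparrow$;
2. $u(0,(a')^\uparrow,b)\ge5-5E_3-5E_2$;
3. $u(0,\ell_+)\ge\delta(1-E_2)-6E_3$;
4. $d_k\ge\delta(1-\zeta_k)-6\alpha_k$ for $1\le k<K$.

For claim 1, copy the entry of $o=(0,0,b)$. This gives utility at least $u(o)+5c(b)x_3$, which equals $c(5)u(o)+5-5E_3$ by (3).

For claim 2, copy the entry of $(0,\ell_*)$, which has $x_3\le E_2$, and use claim 1.

For claim 3, use that same entry. The point $(0,a',b)^\uparrow$ dominates $(0,\ell_*)$ coordinatewise. So (4) and claim 1 give $U(0,a',b)\ge-6E_3$. Raising $a'$ to $a$ adds $\delta x_2\ge\delta(1-E_2)$.

For claim 4, let $t=(z_k,a',b)$, so that $t^\uparrow=(z_k^\uparrow,\ell_*)$. Applying (4) to the entry of $(z_k,\ell_-)$ gives
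$$u(t^\uparrow)\ge c(5)u(z_k,\ell_-)+5-5\alpha_k.$$
Applying (4) to the entry of $t^\uparrow$ gives $u(t^\uparrow)\le c(5)U(t)+5$. For the latter entry, therefore, $U(t)\ge u(z_k,\ell_-)-6\alpha_k$. Raising $a'$ to $a$ adds at least $\delta(1-\zeta_k)$.

**Step 4: summing.** Substitute these claims and $d_K\ge0$ into (6) and (7), and sum with the weights $w_\ell$. The constant term is
$$\Gamma:=\frac1{400}\Big(C_++C_--\theta\delta-\delta\sum_{k=1}^{K-1}\lambda_k\Big)+\sum_{\ell\text{ side}}w_\ell C_\ell.$$
The remaining variables are nonnegative, and their coefficients are bounded as follows.

| Variable | Upper bound on its coefficient |
|---|---|
| $E_1$ | $-1/800$ |
| $E_2$ | $\delta/400+0.1-0.2$ |
| $E_3$ | $6/400+20-B/800$ |
| $\alpha_k$ | $\frac1{400}\big(\frac{6}{4K}-\frac{B}{9K}\big)$ |
| $\zeta_k$ | $\frac{\delta}{1600K}-\frac{0.4\,\delta}{K-1}$ |

The first three bounds are at most $-1/800$, and the last two are negative. ∎

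### A.2 Proof of Lemma 3

**The menu.** Let $\delta'=\delta/c(a')=(1+O(\xi))\delta$. For $0\le k\le K$, define target utilities
$$u_k^-=2\delta'k^2,\qquad u_k^+=u_k^-+\delta'\cdot\mathbf 1\big[k\in J\cup\{0\}\big].$$
For each $\sigma$, the slopes $s_k^\sigma=K(u_{k+1}^\sigma-u_k^\sigma)$ are positive, increasing in $k$, and $O(\xi)$. The two targets at $k=K$ have a common value $u_K=O(\xi)$.

Besides $(0,0)$, the menu $M_J$ has the following entries, all with $\alpha=0$.

- **Family $\sigma$**, for $\sigma=\pm1$. Let $\nu=B+1+\sigma$. For each $k<K$ there is an entry with
$$x_1=s_k^\sigma,\qquad c(\nu)p=\nu+(z_k-\nu)x_1-u_k^\sigma.$$
There is also a **base entry**, with $x_1=0$ and $c(\nu)p=\nu-u_0^\sigma$. In each entry, the remaining allocation $1+\kappa p-x_1\ge1/2$ goes to item $2$ in family $+$, and to item $3$ in family $-$.
- **The top entry** allocates only item $1$, with $c(z_K)p=z_K-u_K$.

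All prices are at most $2\bar B$. Since ties are broken toward higher prices, any optimal entry gives a lower bound on a type's payment.

**Main lines.** Let $\hat u^\sigma:\mathbb R\to\mathbb R$ be constant up to $z_0$, interpolate the targets $u_k^\sigma$ linearly, and continue beyond $z_K$ with the slope $x_1\ge1$ of the top entry. This function is convex. By (2), its linear pieces are the utilities on $\ell_\sigma$ of the entries of family $\sigma$ and of the top entry.

Neither main line prefers the other family. Entries of family $-$ give the same utility on both lines, and $\hat u^-\le\hat u^+$. Entries of family $+$ give at least $a/2$ less utility on $\ell_-$ than on $\ell_+$, while $\hat u^+-\hat u^-\le\delta'$.

Thus on $\ell_\sigma$, the base entry is optimal at $t_1=0$, entry $k$ is optimal at $z_k$ for $k<K$, and the top entry is optimal at $t_1\ge z_K$. For these choices, all four bounds in Step 1 are equalities, and the terms involving $\alpha$ and the defects vanish. By (5),
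$$R_++R_-\ge C_++C_--\theta\delta'-\delta'\sum_{k\in J}\lambda_k.\tag{8}$$

**Side lines.** The base entry is the cheapest in its family. Indeed, by (2), an entry of family $\sigma$ has
$$c(\nu)p=\nu-U(\nu,\ell_\sigma)\ge\nu-\hat u^\sigma(\nu)=\nu-u_0^\sigma.$$
The base prices are $b/c(b)$ and the larger $(a-\delta')/c(a)=a'/c(a')$. The top entry costs more than both.

We first show that every type on a side line with $t_1\ne z_K^\uparrow$ pays at least $(\nu-5)/c(\nu)$, where $\nu$ now refers to that side line.

If $\nu=b^\uparrow$, this amount is $b/c(b)$. The base entry of family $-$ gives utility $5$, so the type buys something, and she pays at least $b/c(b)$.

If $\nu=(a')^\uparrow$, the amount is $a'/c(a')$. The base entry of family $+$ gives utility $5$, so it suffices to find an entry of family $+$ that is at least as good as every entry of family $-$. It is enough to check $\ell_*$, since lowering $t_3$ hurts only family $-$. By (4), type $(z^\uparrow,\ell_*)$ ranks the nonzero entries exactly as $(z,a',b)$ does, and family $-$ gives the latter utility at most $\hat u^-(z)$. There are two cases.

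- If $t_1=z^\uparrow\le z_K$, then $z<b$ and $\hat u^-(z)=0$. The base entry of family $+$ also gives $(z,a',b)$ utility $0$.
- If $z=z_k$ with $k\in J$, then entry $k$ of family $+$ gives $(z,a',b)$ utility $u_k^-+\delta'-\delta x_2$. By (3) at $(z_k,\ell_+)$, we have $c(a)x_2\le1-\kappa\delta'=c(a)/c(a')$. Hence $\delta x_2\le\delta'$, and the utility is at least $u_k^-$.

Finally, a side-line type with $t_1=z_K^\uparrow$ is obtained from $(z_K,\ell_+)^\uparrow$ by lowering only the last two coordinates. The top entry is optimal for $(z_K,\ell_+)^\uparrow$ by (4), and it allocates only item $1$, so it remains optimal. Its price is $z_K/c(z_K)-O(\xi)$.

Therefore $R_\ell\ge C_\ell-O(\xi\delta)$ on every side line. Together with (8), this gives
$$\mathrm{Rev}(M_J,D_J)\ge\Gamma+\frac{\delta}{400}\sum_{k\in[K-1]\setminus J}\lambda_k-O(\xi\delta).$$
The sum has $(K-1)/2\ge K/3$ terms, so it is at least $2/81$. The gain over $\Gamma$ is thus at least $\delta/16200-O(\xi\delta)$, which is at least $\delta/20000$ for sufficiently small $\xi$. ∎

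## References

[1] M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. *JCSS*, 2008.

[2] X. Bei and Z. Huang. Bayesian incentive compatibility via fractional assignments. *SODA*, 2011.

[3] D. Bergemann and K. Schlag. Robust monopoly pricing. *Journal of Economic Theory*, 2011.

[4] J. Brustle, Y. Cai, and C. Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. *EC*, 2020. Theorem numbering follows arXiv:1911.02146.

[5] Y. Cai and C. Daskalakis. Learning multi-item auctions with (or without) samples. *FOCS*, 2017.

[6] Y. Cai, N. R. Devanur, and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. *STOC*, 2016.

[7] C. Daskalakis and S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. *EC*, 2012.

[8] Y. A. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-ε multi-dimensional revenue maximization. *FOCS*, 2018.

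[9] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *COLT*, 2021.

[10] S. Hart and N. Nisan. The root of revenue continuity. arXiv:2507.15735, 2025.

[11] S. Hart and P. J. Reny. Maximal revenue with multiple goods: Nonmonotonicity and other observations. *Theoretical Economics*, 2015.

[12] J. D. Hartline, R. Kleinberg, and A. Malekian. Bayesian incentive compatibility via matchings. *SODA*, 2011.

[13] K. Madarász and A. Prat. Sellers with misspecified models. *Review of Economic Studies*, 2017.

[14] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[15] A. Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *EC*, 2015.
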